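# Tight Round Complexity of High-Dimensional Strongly Monotone Games with Coupled Affine Constraints, for Arbitrary Algorithms with Bounded Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how fast the last iterate of a decentralized algorithm can approach the variational generalized Nash equilibrium (GNE) of a strongly monotone Lipschitz game with private convex strategy sets and $m$ coupled affine inequalities. The only restriction on the algorithm is that each player sends $B$ bits per round. Local computation, memory and randomization are unlimited.

On every connected graph of diameter $D$, the worst-case number of rounds needed for a small error $\varepsilon$ is shown to be $\Theta(D\Gamma)$, where $\Gamma=\kappa\ln(R/\varepsilon)+a\Lambda/(\mu\varepsilon)$. Here $\kappa\ge4$ is the condition number, $\mu$ is the monotonicity constant, and $a,R,\Lambda$ bound the constraint matrix, the equilibrium and its multiplier. This holds when a message can carry one rounded vector per player and the dimension satisfies $m\gtrsim\Gamma^3\ln\Gamma\ln(2DB)$.

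It is also proved that, with compact strategy sets, the worst-case time constant of any linear rate is at least of order $D(m/(\ln m\ln(2DB)))^{1/3}$ for large $m$. This holds even for identical quadratic costs, constraint matrices with orthonormal rows and a uniform Slater condition. Hence no algorithm with messages of polynomial size extends the dimension-free linear rate of Meng and Li to compact strategy sets.

## I. Introduction

Games with shared constraints model selfish agents that compete for limited resources. In the partial-decision information scenario, each player knows only its own data and must find its part of an equilibrium by talking to its neighbors [2], [3]. The number of communication rounds is then a basic measure of cost.

Meng and Li [1] proposed a primal-dual algorithm with linear last-iterate convergence for strongly monotone games with coupled affine inequalities. Their contraction factor depends on the network and on condition numbers, but not on the dimension. The result requires constraint matrices of full row rank and unconstrained strategy sets. They left compact strategy sets and nonlinear coupled constraints as future work, and linear convergence under local constraints was raised again in [4].

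This leads to a more basic question: what is the best rate that *any* decentralized algorithm can achieve? The usual lower bounds do not answer it. They restrict the algorithm to gradient, proximal or similar steps, and their hard instances have short descriptions. However, a player knows its own cost and strategy set completely. It could transmit Hessians, cutting planes, or a compressed description of its data.

**Our Contribution.** This paper proves lower bounds for all algorithms in which a player sends $B$ bits per round. The bounds depend on $B$ only through $\ln B$. The games are strongly monotone and Lipschitz, with $m$ coupled affine constraints and strategies in $\mathbb R^{m+1}$.

1) Compact strategy sets rule out a dimension-free linear rate (Theorem 1 and Corollary 1). For every integer $T\ge2$ with $m\gtrsim T^3\ln T\ln(2DB)$, a distribution of games with condition number one is constructed. On it, every algorithm has error at least $\frac1{2T}e^{-O(\lceil k/D\rceil/T)}$ after $k\ge1$ rounds, with probability at least $1/2$. Linear rates that deteriorate with the dimension are not excluded.

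2) The optimal number of rounds is determined up to an absolute constant on every connected graph (Theorem 3). It is $\Theta(D\Gamma)$ when $\kappa\ge4$, $\varepsilon/R$ is small, a message can carry one rounded vector per player, and $m\gtrsim\Gamma^3\ln\Gamma\ln(2DB)$. A first-order method attains it, so in this regime nothing is gained from unlimited local computation or much longer messages. The term $D\kappa\ln(R/\varepsilon)$ is already necessary under the assumptions of [1] (Theorem 2).

3) The same construction removes the structural restriction on the algorithm from the $\Omega(D\sqrt\kappa\ln(1/\varepsilon))$ bound for smooth strongly convex decentralized optimization [7], [8]. It requires dimension of order $\kappa^{3/2}\ln\kappa\ln(2DB)$ (Corollary 2).

**Related Work.** Linear convergence for full-row-rank equality constraints without local sets is established in [4]. For local sets and nonlinear shared constraints, a distributed algorithm with rate $O(1/k)$ is given in [5]. Fixed-stepsize primal-dual iterations for nonlinear constraints are analyzed in [6]. In optimization with few constraints, cutting planes give a polylogarithmic dependence on the accuracy [12].

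Lower bounds for decentralized or affinely constrained optimization appear in [7]–[11]. The closest to Theorem 1 is [9], which excludes dimension-free linear convergence under agent-specific nonsmooth terms for algorithms based on gradient and proximal oracles. All these multi-round bounds assume an oracle model or a span condition. For unrestricted algorithms, [7] treats a single round, [13], [14] count total bits, and [15] gives tradeoffs between rounds and bits for exact linear programming in the plane. To our knowledge, round lower bounds that match first-order rates were not known for unrestricted algorithms.

Several ingredients are borrowed:

- A geometric chain is split between two agents, as in [7].
- Tree pointer chasing and round elimination come from [17], [18]. A version whose alphabet does not grow with the number of rounds is proved here.
- Dimension is reduced by the Johnson–Lindenstrauss lemma [19]; see [20] for tree metrics.
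- The interpolation steps are explicit forms of Kirszbraun extension [21] and smooth convex interpolation [22].
- Fixed points of two privately held maps are studied in [16], and encoding a fixed point by an imitation game is a known device [27].

The exponent $1/3$ also occurs in Nemirovski's bound for parallel oracle queries [23]. The new step is to embed an infinite pointer-chasing tree in a fixed dimension so that each player's possible solutions fit one convex set or one contraction.

Section II describes the games and the algorithms. Section III contains the construction and the main theorems, Section IV gives two examples, and Section V concludes. The lemmas are proved in the Appendix.

**Notations.** Write $[M]=\{1,\dots,M\}$. Norms are Euclidean or spectral unless marked otherwise, and $\mathbf 1$ is the all-ones vector. $\Pi_S$ is the projection onto a closed convex set $S$, and $\overline{\rm conv}$ denotes the closed convex hull. For a vector $g$, $g^{+}$ and $g^{-}$ are its entrywise positive and negative parts, so $g=g^+-g^-$. For $i\in\{1,2\}$, let $i'=3-i$. The symbols $c,C,C_0,C_1$ denote positive absolute constants.

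## II. Problem Formulation

There are $N\ge2$ players. Player $i$ chooses $x_i\in X_i\subseteq\mathbb R^{m+1}$ to minimize $f_i(x_i,x_{-i})$. With $X=\prod_iX_i$, the joint action must belong to
$$\Omega=\{x\in X: Ax\le b\},\qquad A=[A_1,\dots,A_N],\qquad b=\textstyle\sum_ib_i\in\mathbb R^m .$$
The private data of player $i$ are $(f_i,X_i,A_i,b_i)$. The pseudo-gradient is $F=col(\nabla_1f_1,\dots,\nabla_Nf_N)$.

**Assumption 1.** Each $X_i$ is nonempty, closed and convex, and each $f_i$ is convex and continuously differentiable in $x_i$. On the whole space, $F$ is $\mu$-strongly monotone and $L$-Lipschitz. Write $\kappa=L/\mu$.

**Assumption 2.** For given $a,R,\Lambda>0$, one has $\|A\|\le a$ and $\|b_i\|_\infty\le aR$. There is a pair $(x^*,\lambda^*)\in\Omega\times\mathbb R^m_+$ with $\|x^*\|\le R$ and $\|\lambda^*\|\le\Lambda$ such that
$$\langle F(x^*)+A^\top\lambda^*,x-x^*\rangle\ge0\quad\forall x\in X,\qquad \langle\lambda^*,Ax^*-b\rangle=0. \tag{1}$$

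Condition (1) gives $\langle F(x^*),x-x^*\rangle\ge0$ on $\Omega$. Thus $x^*$ is the variational GNE, which is unique by strong monotonicity.

**Assumption 3.** The communication graph is undirected and connected, with diameter $D$. The players are numbered so that players 1 and 2 are at distance $D$.

Assumption 3 is in force throughout.

**Definition 1.** Let $B\ge1$ be an integer. A *$B$-bit algorithm* runs in synchronous rounds. In round $k$, each player sends a string of $B$ bits to its neighbors, receives their strings, and then outputs $x_{i,k}$. Strings and outputs are arbitrary measurable functions of the player's private data, the strings it has received, and a random seed shared by all players. The graph, the dimensions and the constants in the assumptions are public. Write $x_k=col(x_{1,k},\dots,x_{N,k})$.

**Remark 1.** Some limit on the messages is necessary, since otherwise all data can be exchanged in $D$ rounds. Different messages for different neighbors can be concatenated into one string. An algorithm that exchanges real vectors or matrices is covered whenever it retains its accuracy after its messages are rounded to $B$ bits.

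The aim is to find the smallest $k$ for which some $B$-bit algorithm guarantees $\|x_k-x^*\|\le\varepsilon$.

## III. The Developed Construction and Complexity Analysis

Fix an integer $T\ge2$ and put
$$\rho=1-1/T,\qquad M=256DB .$$
A *path* is an infinite word $P=(P_1,P_2,\dots)\in[M]^{\mathbb N}$. Odd positions belong to player 1 and even positions to player 2.

A *table* $\pi_i$ assigns a symbol in $[M]$ to every finite word whose next position belongs to player $i$. Let $\mathcal P_i$ be the set of paths that follow this table, that is,
$$P_s=\pi_i(P_1,\dots,P_{s-1})\quad\text{for every position $s$ of player $i$}.$$
The intersection $\mathcal P_1\cap\mathcal P_2$ consists of one path $P^*$. In the random games below, all entries of both tables are independent and uniform.

The first lemma represents paths by pairs of unit vectors.

**Lemma 1.** If $d\ge C_1T^3\ln T\ln M$, there are orthogonal subspaces $\mathcal H_1,\mathcal H_2\subset\mathbb R^d$ and, for every path $P$, unit vectors $u^1_P\in\mathcal H_1$ and $u^2_P\in\mathcal H_2$ with the following property. If $P$ and $Q$ first differ at a position $s$ that belongs to player $i$, then
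$$e^{-3s/T}\le\|u^{i'}_P-u^{i'}_Q\|\le\rho\,\|u^i_P-u^i_Q\| . \tag{2}$$

*Proof:* See Appendix A. ∎

These vectors do not depend on the tables and are public. The lower bounds will assume
$$m\ge C_0T^3\ln T\,\ln(2DB), \tag{3}$$
where $C_0\ge1$ is large enough for Lemma 1 to apply with $d=\lfloor m/2\rfloor$.

Two distinct paths in $\mathcal P_i$ first differ at a position of player $i'$. Therefore $\|u^i_P-u^i_Q\|\le\rho\|u^{i'}_P-u^{i'}_Q\|$ on $\mathcal P_i$. Unit vectors also satisfy $\langle u,v-u\rangle=-\frac12\|u-v\|^2$.

Now take real numbers with $0\le\rho^2\beta\beta'\le\alpha\alpha'$, and set $v_P=\alpha'u_P^{i'}+\beta'u_P^i$. For all $P,Q\in\mathcal P_i$,
$$\langle\alpha u^{i'}_P-\beta u^i_P,\;v_Q-v_P\rangle=\tfrac12\beta\beta'\|u^i_P-u^i_Q\|^2-\tfrac12\alpha\alpha'\|u^{i'}_P-u^{i'}_Q\|^2\le0 . \tag{4}$$
This inequality supplies all the supporting hyperplanes used below.

The second lemma shows that one message reveals only a bounded number of symbols of $P^*$ on average.

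**Lemma 2.** Let $M\ge\max\{256,32S\}$. Two parties hold independent uniform tables $\pi_1,\pi_2$, restricted to words of length less than $t$. They run a deterministic protocol with $r$ messages of $S$ bits each and a fixed order of senders. Party 2 then outputs a word of length $t$. If $\ell$ is the length of the longest common prefix of this word and $P^*$, then
$$\mathbb E\,2^{\ell}\le2\cdot8^r .$$

*Proof:* See Appendix B. ∎

For integers $k\ge0$ and $j\ge1$, define
$$\theta_{k,j}=\frac12\exp\Big(-\frac{9\lceil k/D\rceil+3j}{T}\Big).$$

**Lemma 3.** Suppose that the data of player $i\in\{1,2\}$ depend only on $\pi_i$, and that all other data are fixed. Let $\hat u$ be any vector computed by player 2 after $k$ rounds of a $B$-bit algorithm. Then
$$\Pr\big[\|\hat u-u^2_{P^*}\|<\theta_{k,j}\big]\le2^{1-j},$$
where the probability is over the tables and the seed.

*Proof:* See Appendix C. ∎

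The first main result concerns compact strategy sets.

**Theorem 1.** Under (3), there is a random game with the following properties.

1. For all $i$, $f_i(x)=\frac12\|x_i\|^2+[x_i]_{m+1}$, $A_i=[I_m\ \ 0]$ and $b_i=0$. In particular, $\mu=L=1$ and $A_iA_i^\top=I_m$.
2. Every $X_i$ is a compact convex subset of the unit ball. Slater's condition holds uniformly: for each $w$ with $\|w\|\le1/8$, some $x\in X$ has $Ax=w$.
3. Condition (1) holds with $\|x^*\|=2/T$ and $\|\lambda^*\|=2$.
4. For every $B$-bit algorithm and all $k\ge0$, $j\ge1$,
$$\Pr\big[\|x_k-x^*\|<\theta_{k,j}/T\big]\le2^{1-j}. \tag{5}$$

Properties 2–4 remain true if the matrices $A_i$, $i\ge3$, are multiplied by $N^{-1/2}$. In that case $\|A\|\le2$.

*Proof:* Let $\eta=1/T$, and let $E:\mathbb R^d\to\mathbb R^m$ be the isometry $Ey=col(y,-y,0)/\sqrt2$. For each path $P$ define
$$y_P=u^1_P+u^2_P,\qquad g_P=u^1_P-u^2_P,$$
$$\lambda_P=\sqrt2\,col(g_P^+,g_P^-,0),\qquad w_{1,P}=\eta Ey_P=-w_{2,P}.$$
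Then $\lambda_P\ge0$, $\|\lambda_P\|=2$, $E^\top\lambda_P=g_P$, $\|w_{i,P}\|=\sqrt2\eta$ and $\langle\lambda_P,w_{i,P}\rangle=0$.

Write a strategy as $(w,\tau)\in\mathbb R^m\times\mathbb R$. For $i\in\{1,2\}$, set
$$X_i=\big\{(w,\tau):\ \|(w,\tau)\|\le1,\ \ \tau\ge\langle\lambda_P+w_{i,P},\,w_{i,P}-w\rangle\ \ \forall P\in\mathcal P_i\big\}. \tag{6}$$
For $i\ge3$, let $X_i$ be the nonnegative part of the unit ball. These sets are compact and convex, and the data have the form required by Lemma 3.

If $\|w\|\le1/8$, the inner product in (6) is at most $2\eta^2+\frac18\sqrt{4+2\eta^2}<\frac45$. Hence $(w,\frac45)$ belongs to both $X_1$ and $X_2$. Taking $x_1=(w,\frac45)$, $x_2=(0,\frac45)$ and $x_i=0$ for $i\ge3$ proves Property 2.

Next, for $i\in\{1,2\}$ and $P,Q\in\mathcal P_i$,
$$\langle\lambda_P+w_{i,P},\,w_{i,P}-w_{i,Q}\rangle=\eta\,\big\langle(1-\eta)u^{i'}_P-(1+\eta)u^i_P,\;y_Q-y_P\big\rangle\le0 .$$
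The inequality is (4), which applies because $\rho^2(1+\eta)\le1-\eta$. Thus $(w_{i,Q},0)\in X_i$ for every $Q\in\mathcal P_i$.

Put $x_i^*=(w_{i,P^*},0)$ for $i\in\{1,2\}$, $x_i^*=0$ for $i\ge3$, and $\lambda^*=\lambda_{P^*}$. Then $x^*\in X$ and $Ax^*=0=b$. For $i\in\{1,2\}$ and $x_i=(w,\tau)\in X_i$, the inequality in (6) for $P^*$ gives
$$\langle\nabla_if_i(x^*)+A_i^\top\lambda^*,\,x_i-x_i^*\rangle=\langle w_{i,P^*}+\lambda_{P^*},\,w-w_{i,P^*}\rangle+\tau\ge0 .$$
For $i\ge3$, both $\nabla_if_i(x^*)+A_i^\top\lambda^*$ and $x_i-x_i^*$ are nonnegative vectors, under either scaling of $A_i$. This proves (1) and Property 3.

Finally, player 2 can compute $\hat u=-T\,\Pi_{\mathcal H_2}E^\top A_2x_{2,k}$, and $\|\hat u-u^2_{P^*}\|\le T\|x_k-x^*\|$. Lemma 3 yields (5). ∎

The distribution in Theorem 1 does not depend on the algorithm or on $k$. It therefore also bounds the asymptotic rate, whatever constant multiplies the geometric factor.

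**Corollary 1.** Let $m\ge2$, and suppose that
$$T:=\Big\lfloor\Big(\frac{m}{C_0\ln m\,\ln(2DB)}\Big)^{1/3}\Big\rfloor\ge2 .$$
Then every $B$-bit algorithm, run on the random game of Theorem 1, satisfies almost surely
$$\liminf_{k\to\infty}\|x_k-x^*\|^{1/k}\ge e^{-9/(DT)}\ge1-\frac9{DT}.$$

*Proof:* Since $T\le m$, condition (3) holds. Take $j=1+\lceil2\log_2k\rceil$ in (5). The probabilities are summable, and $(\theta_{k,j}/T)^{1/k}\to e^{-9/(DT)}$. The Borel–Cantelli lemma completes the proof. ∎

**Remark 2.** Apart from their strategy sets, these games satisfy the assumptions of [1] with constants independent of $m$. If $\ln B=o(m/\ln m)$, the factor in Corollary 1 tends to one as $m\to\infty$.

Letting the precision grow with time does not help. Suppose $B$ is polynomial in $m$ and $k$. Take $T=k\ge2$, $j=2$ and $m$ large in Theorem 1. The error is then at least $c/k$ with probability at least $1/2$, which contradicts any geometric bound that is uniform in $m$.

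The next result needs no local constraints.

**Theorem 2.** Under (3), there is a random game with $X_i=\mathbb R^{m+1}$, $A_i=[I_m\ \ 0]$ and $b_i=\frac2N\mathbf 1$ that satisfies Assumption 1 with $\mu=1/T$ and $L=2$. It has $F(x^*)=0$, $\|x^*\|=\sqrt2$ and $\lambda^*=0$. For every $B$-bit algorithm and all $k\ge0$, $j\ge1$,
$$\Pr\big[\|x_k-x^*\|<\theta_{k,j}\big]\le2^{1-j}. \tag{7}$$

*Proof:* Regard $\mathbb R^d$ as a subspace of $\mathbb R^{m+1}$. For $i\in\{1,2\}$, let
$$v^i_P=\tfrac12\big(u_P^{i'}+\rho^{-1}u_P^i\big),\qquad K_i=\overline{\rm conv}\{v_P^i:P\in\mathcal P_i\},\qquad\Phi_i=\rho\,(2\Pi_{K_i}-I).$$
Reflection in a closed convex set is nonexpansive, so $\Phi_i$ is $\rho$-Lipschitz.

Apply (4) with $\alpha=\alpha'=\frac12$ and $\beta=\beta'=\frac1{2\rho}$. It gives $\langle u_P^{i'}-v^i_P,\,v^i_Q-v^i_P\rangle\le0$ for $P,Q\in\mathcal P_i$. Hence $\Pi_{K_i}u_P^{i'}=v_P^i$, and
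$$\Phi_i(u^{i'}_P)=u^i_P\qquad\forall P\in\mathcal P_i .$$

Let $f_i=\frac12\|x_i-\Phi_i(x_{i'})\|^2$ for $i\in\{1,2\}$, and $f_i=\frac12\|x_i\|^2$ otherwise. Then $F$ is the identity minus a $\rho$-Lipschitz map. It is therefore $(1/T)$-strongly monotone and $2$-Lipschitz.

The map $F$ vanishes at $x^*=col(u^1_{P^*},u^2_{P^*},0,\dots,0)$, and this point satisfies $Ax^*<b$. Lemma 3, applied to the projection of $x_{2,k}$ onto $\mathcal H_2$, gives (7). ∎

A matching upper bound follows from the extragradient method [24] with a decreasing dual regularization. Rates of this type are familiar in centralized optimization [10], [25]. The details are included to cover games and finite messages. Put $Z=X\times\mathbb R^m_+$.

> **Algorithm 1: Decentralized Regularized Extragradient Algorithm**
>
> Each player stores its own block of $x$ and a copy of $\lambda$.
>
> **Initialization:** $x=0$ and $\lambda=0$.
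>
> **Iteration:** For $j=1,\dots,\lceil\log_2(2R/\varepsilon)\rceil$, set $\varepsilon_j=2^{-j}R$, $s_j=\varepsilon_j/\Lambda$ and $L_j=1+\kappa+a/(\mu s_j)$. In the variable $z=(x,s_j\lambda)$, define
> $$G_j(z)=\Big(\frac{F(x)+A^\top\lambda}{\mu},\ \ s_j\lambda-\frac{Ax-b}{\mu s_j}\Big).$$
> Repeat $\lceil10L_j\rceil$ times:
> $$w=\Pi_Z\Big[z-\frac{\hat G_j(z)}{2L_j}\Big],\qquad z\leftarrow\Pi_Z\Big[z-\frac{\hat G_j(w)}{2L_j}\Big].$$
> Pass $(x,\lambda)$ to the next stage.
>
> **Communication:** To evaluate $\hat G_j$, the players relay rounded copies of all $x_i$ and $A_ix_i-b_i$ for $D$ rounds. The rounding is fine enough that $\|\hat G_j-G_j\|\le\varepsilon_j/8$. All players use the same rounded values, so their copies of $\lambda$ stay equal.

Define
$$\Gamma=\kappa\ln\frac R\varepsilon+\frac{a\Lambda}{\mu\varepsilon}.$$

**Lemma 4.** Let Assumptions 1 and 2 hold and let $\varepsilon\le R/3$. Algorithm 1 ends after $O(D\Gamma)$ rounds with $\|x-x^*\|\le\varepsilon$. It uses $O(Nm\ln(Nm\Gamma R/\varepsilon))$ bits per message.

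*Proof:* See Appendix D. ∎

**Theorem 3.** There are absolute constants $c,C>0$ such that the following holds whenever $\kappa\ge4$ and $0<\varepsilon\le cR$.

(a) If $B\ge CNm\ln(Nm\Gamma R/\varepsilon)$, a deterministic $B$-bit algorithm achieves $\|x_k-x^*\|\le\varepsilon$ with $k\le CD\Gamma$ on every game satisfying Assumptions 1 and 2.

(b) Let $m\ge C\Gamma^3\ln\Gamma\ln(2DB)$. If a $B$-bit algorithm achieves $\|x_k-x^*\|\le\varepsilon$ with probability at least $2/3$ on every such game, then $k\ge cD\Gamma$.

*Proof:* Part (a) is Lemma 4. For (b), put $r=\lceil k/D\rceil$, so that $k\ge D(r-1)$. Both values of $T$ used below are at most $\Gamma$, and hence satisfy (3).

*The first term.* Take $T=\lfloor\kappa/2\rfloor\ge\kappa/3$ in Theorem 2, and call its pseudo-gradient $F_0$. With $\sigma=R/\sqrt2$, rescale the game so that $F(x)=\mu T\sigma F_0(x/\sigma)$. This map is $\mu$-strongly monotone and $L$-Lipschitz, and its zero has norm $R$.

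Replace the constraint data by $A_i=aN^{-1/2}[I_m\ \ 0]$ and $b_i=aR\mathbf 1/N$. These data are fixed and the zero of $F$ is feasible. Thus Assumption 2 holds with $\lambda^*=0$, and (7) holds with $\sigma\theta_{k,j}$ in place of $\theta_{k,j}$.

Taking $j=2$, success with probability $2/3$ forces $\varepsilon\ge\sigma\theta_{k,2}$. Therefore $9r+6\ge T\ln(R/(3\varepsilon))$, and
$$k\ge\frac D9\Big(\frac\kappa3\ln\frac R{3\varepsilon}-15\Big)\ge\frac{D\kappa}{54}\ln\frac R\varepsilon \tag{8}$$
once $\varepsilon/R$ is below a suitable absolute constant.

*The second term.* Now put $\sigma=a\Lambda/(4\mu)$. If $\sigma<200\varepsilon$, the second term of $\Gamma$ is less than $800$ and (8) suffices.

Otherwise take $T=\lfloor\sigma/(6\varepsilon)\rfloor\ge\max\{33,\sigma/(7\varepsilon)\}$. Use the version of Theorem 1 with $\|A\|\le2$, and again call its pseudo-gradient $F_0$. Multiply the sets by $\sigma$ and the matrix $A$ by $a/2$, and set $F(x)=\mu\sigma F_0(x/\sigma)$.

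The new equilibrium has norm $2\sigma/T\le14\varepsilon\le R$, and its multiplier has norm $4\mu\sigma/a=\Lambda$. So Assumptions 1 and 2 hold. By (5), success forces
$$\varepsilon\ge\sigma\theta_{k,2}/T\ge3\varepsilon\,e^{-(9r+6)/T}.$$
Hence $9r+6\ge T$, and
$$k\ge\frac{D(T-15)}9\ge\frac{DT}{18}\ge\frac{Da\Lambda}{504\,\mu\varepsilon}. \tag{9}$$
Averaging (8) and (9) proves (b). ∎

**Remark 3.** For large $m$, the conditions in (a) and (b) hold together for message sizes ranging from nearly linear to exponential in $m$. The hard games have long descriptions. This is unavoidable, since data that fit in a message can simply be relayed.

The exponent of $m$ in Corollary 1 is not shown to be optimal. The games of Theorem 1 have a concave dual function of $m$ variables. With exact messages, the center-of-gravity method [26] applied to this function has a time constant of order $Dm$. A gap remains between this upper bound and the lower bound of order $Dm^{1/3}$, up to logarithms.

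## IV. Examples

**A Nash–Cournot game.** Theorem 1 extends to a market model of the type simulated in [1], with private production sets added. Take the sets of Theorem 1 and give firm $i$ the production set $X_i+\mathbf 1\subset\mathbb R^{m+1}_+$. Its deliveries to the $m$ markets are $A_ix_i$, where $A_i=[I_m\ \ 0]$, and each market has capacity $N$. Let
$$p(y)=\frac32\mathbf 1-\frac y{2N},\qquad f_i(x)=\frac12\|x_i\|^2-\frac1{4N}\|A_ix_i\|^2-p(Ax)^\top A_ix_i .$$
Then $F(x)=x-\frac32A^\top\mathbf 1+\frac1{2N}A^\top Ax$, so $\mu=1$ and $L=3/2$.

When $Ax=N\mathbf 1$, the vector $F(x)$ equals the pseudo-gradient of Theorem 1 at $x-\mathbf 1$. By (1), the variational GNE is the one of Theorem 1 shifted by $\mathbf 1$. Thus (5) and Corollary 1 hold for this game, although all costs and demand functions are public.

**Decentralized optimization.** Suppose that agent $i$ holds a convex function $h_i:\mathbb R^m\to\mathbb R$, and that every agent must estimate the minimizer $y^*$ of $\sum_ih_i$.

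**Corollary 2.** Let $\kappa\ge17$, $T=\lfloor\frac12\sqrt{\kappa-1}\rfloor$ and $\mu=1/(2T)$, and assume (3). There are random functions $h_1,h_2$, each $\mu$-strongly convex with a $\kappa\mu$-Lipschitz gradient, with the following property. If $h_i=0$ for $i\ge3$, then $\|y^*\|=\sqrt2$, and the estimate $\hat y_k$ of agent 2 under any $B$-bit algorithm satisfies
$$\Pr\big[\|\hat y_k-y^*\|<\theta_{k,j}\big]\le2^{1-j}.$$
In particular, for $\varepsilon\le c$, reaching error $\varepsilon$ with probability $2/3$ requires $\Omega(D\sqrt\kappa\ln(1/\varepsilon))$ rounds.

*Proof:* Regard $\mathbb R^d$ as a subspace of $\mathbb R^m$. For $i\in\{1,2\}$, let
$$v_P^i=(1-\mu)u_P^{i'}-(1+\mu)u^i_P,\qquad K_i=\overline{\rm conv}\{v^i_P:P\in\mathcal P_i\},$$
$$h_i(y)=\frac\mu2\|y\|^2+\max_{v\in K_i}\Big\{\langle v,y\rangle-\frac\mu2\|v\|^2\Big\}.$$
This function is $\mu$-strongly convex, and $\nabla h_i(y)=\mu y+\Pi_{K_i}[y/\mu]$. The gradient has Lipschitz constant at most $\mu+1/\mu=\mu(1+4T^2)\le\kappa\mu$.

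With $y_P=u^1_P+u_P^2$, one has
$$y_P-\mu v_P^i=(1-\mu+\mu^2)u_P^{i'}+(1+\mu+\mu^2)u^i_P .$$
Since $\rho\le(1-\mu)^2$,
$$\rho^2(1+\mu+\mu^2)(1+\mu)\le(1-\mu)^2\le(1-\mu+\mu^2)(1-\mu).$$
So (4), with negative $\beta$ and $\beta'$, gives $\langle y_P-\mu v^i_P,\,v^i_Q-v^i_P\rangle\le0$ on $\mathcal P_i$. Hence $\Pi_{K_i}[y_P/\mu]=v^i_P$ and $\nabla h_i(y_P)=u_P^{i'}-u^i_P$ for $P\in\mathcal P_i$.

The two gradients cancel at $y_{P^*}$, so $y^*=y_{P^*}$. Apply Lemma 3 to $\Pi_{\mathcal H_2}\hat y_k$. The bound on the number of rounds follows as in (8). ∎

This is the order attained by accelerated gradient descent over a spanning tree [8].

## V. Conclusion

For strongly monotone Lipschitz games with convex strategy sets and coupled affine inequalities, the optimal number of communication rounds was determined over all algorithms with bounded messages, in the high-dimensional regime of Theorem 3. It was also shown that compact strategy sets exclude a dimension-free linear rate unless messages are nearly exponentially long. The exact dependence of the best linear rate on the number of coupled constraints is not settled here.

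## Appendix

### A. Proof of Lemma 1

The Johnson–Lindenstrauss lemma [19] is used in the following form. For $\delta\in(0,\frac12)$ and a set $\mathcal S$ of at least two vectors in a Euclidean space, with $\mathcal S$ finite, there is a linear map $\mathcal L$ into dimension $d_0=O(\delta^{-2}\ln|\mathcal S|)$ such that $(1-\delta)\|v\|\le\|\mathcal Lv\|\le(1+\delta)\|v\|$ for all $v\in\mathcal S$.

*Weights.* Put $q=e^{-3/T}$ and $\delta=1/(36T)$. Let $W$ be the least positive even integer with
$$4q^{W-1}\le\delta(1-q). \tag{10}$$
Since $1-q\ge1/T$, one has $W=O(T\ln T)$.

Set $\omega_0=\sqrt{1-q^2}$ and $\omega_t=\sqrt{1-q^4}\,q^{t-1}$ for $t\ge1$. With $\equiv$ denoting congruence modulo 2,
$$\sum_{t\ge0,\ t\equiv i}\omega_t^2=1\quad(i=1,2),\qquad\sum_{t\ge s,\ t\equiv s}\omega_t^2=q^{2(s-1)}\quad(s\ge1). \tag{11}$$

*Labels.* For $t\ge0$, let the label $\iota_t(P)$ consist of $t\bmod W$ and the last $\min\{t,W\}$ symbols of $(P_1,\dots,P_t)$. The set $\mathcal I$ of labels has at most $2WM^W$ elements. Let $e_t(P)$ be the standard basis vector of $\mathbb R^{\mathcal I}$ indexed by $\iota_t(P)$. The vectors $e_t(P)$ with $0\le t<W$ are orthonormal.

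Suppose $P$ and $Q$ first differ at position $s$. Then $e_t(P)=e_t(Q)$ for $t<s$. The $2W$ vectors $e_t(P),e_t(Q)$ with $s\le t<s+W$ are orthonormal. Indeed, different values of $t$ have different residues, and for equal $t$ the two windows contain position $s$.

*Dimension reduction.* Let $\mathcal S$ consist of all basis vectors and all vectors
$$\sum_{0\le t<W,\ t\equiv i}\omega_te_t(P),\qquad q^{1-s}\sum_{s\le t<s+W,\ t\equiv i}\omega_t\big(e_t(P)-e_t(Q)\big),$$
where $i\in\{1,2\}$ and $P,Q$ first differ at $s$.

A vector of the first kind is determined by $i$ and $\iota_{W-1}(P)$. In the second kind, $q^{1-s}\omega_t$ depends only on $t-s$. Such a vector is therefore determined by $i$ and the three labels $\iota_{s-1}(P)$, $\iota_{s+W-1}(P)$ and $\iota_{s+W-1}(Q)$. Hence $|\mathcal S|\le5|\mathcal I|^3$, and the map $\mathcal L$ exists with $d_0=O(T^3\ln T\ln M)$.

Define the absolutely convergent series
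$$\tilde u^i_P=\sum_{t\ge0,\ t\equiv i}\omega_t\,\mathcal Le_t(P)\in\mathbb R^{d_0}.$$
Before $\mathcal L$ is applied, the terms with $t<W$ form a vector of norm in $[1-\delta,1]$, by (10) and (11). After $\mathcal L$ is applied, the remaining terms have total norm at most $2q^{W-1}/(1-q)\le\delta$. Thus
$$1-3\delta\le\|\tilde u_P^i\|\le1+3\delta. \tag{12}$$

Let $P,Q$ first differ at $s$. Put $\Delta_i=\sqrt2q^{s-1}$ if $i\equiv s$, and $\Delta_i=\sqrt2q^s$ otherwise. In $\tilde u^i_P-\tilde u^i_Q$, the terms with $s\le t<s+W$ form a vector of norm $\sqrt{1-q^{2W}}\,\Delta_i$ before $\mathcal L$ is applied. The later terms have total norm at most $4q^{s+W-1}/(1-q)\le\delta q^s$. Therefore
$$(1-3\delta)\Delta_i\le\|\tilde u^i_P-\tilde u^i_Q\|\le(1+3\delta)\Delta_i. \tag{13}$$

*Passing to the sphere.* The inverse stereographic projection $\psi(v)=(2v,\|v\|^2-1)/(\|v\|^2+1)$ takes values in the unit sphere of $\mathbb R^{d_0+1}$. It satisfies
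$$\|\psi(v)-\psi(v')\|=\frac{2\|v-v'\|}{\sqrt{(1+\|v\|^2)(1+\|v'\|^2)}}.$$
Let $\mathcal H_1,\mathcal H_2$ be orthogonal copies of $\mathbb R^{d_0+1}$, and set $u^i_P=\psi(\tilde u^i_P)\in\mathcal H_i$.

By (12) and (13), the ratio $\|u^i_P-u^i_Q\|/\Delta_i$ lies between $(1-3\delta)^3$ and $(1-3\delta)^{-3}$. It therefore lies between $e^{-1/(2T)}$ and $e^{1/(2T)}$. If $s$ belongs to player $i$, it follows that
$$\|u^{i'}_P-u^{i'}_Q\|\ge\sqrt2e^{-1/4}q^s\ge q^s,\qquad\frac{\|u^{i'}_P-u^{i'}_Q\|}{\|u^i_P-u^i_Q\|}\le qe^{1/T}=e^{-2/T}\le\rho .$$
This is (2). ∎

### B. Proof of Lemma 2

Call $t$ the depth, and note that all probability spaces below are finite. Let $V_r$ be the largest value of $\mathbb E2^\ell$ over protocols with $r$ messages and depth at most $t$, for uniform tables.

With no messages, the output is independent of $\pi_1$. The event $\ell\ge j$ prescribes $\lceil j/2\rceil$ entries of $\pi_1$, so it has probability at most $16^{-j}$. Hence $V_0\le2$, and it remains to prove $V_{r+1}\le8V_r$.

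Fix $r$ and $i\in\{1,2\}$. A *scenario* consists of a depth at most $t$, a law $\nu$ for $\pi_i$, and a deterministic protocol with $r$ messages. The other table is uniform and independent of $\pi_i$. The *value* of the scenario is $\mathbb E2^\ell$. Its *cost* is ${\rm KL}(\nu)$, the relative entropy of $\nu$ with respect to the uniform law, in nats. The scenario of depth zero has value 1 and cost 0.

Let $U(s)$ be the supremum of the mean value over finite mixtures of scenarios whose mean cost is at most $s$. Then $U$ is nondecreasing, and $1\le U\le2^t$.

*Step 1: $U(s)\le4U(s/M)$.* A scenario of depth at most 2 has value at most 4, and is replaced by the scenario of depth zero.

For any other scenario, let $Y$ collect the entries of $\pi_i$ on words of length at most one. Condition on $Y=y$ and $(P^*_1,P^*_2)=v$. Given $Y=y$, the second condition is either impossible or prescribes exactly one entry of the other table. So it has conditional probability at most $1/M$, and the two tables remain independent. Below the word $v$, the other table is still uniform, while the subtable of $\pi_i$ has its conditional law $\nu_{y,v}$ given $Y=y$ alone.

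Subtables below different words $v$ of length two are disjoint. The chain rule and the subadditivity of entropy therefore give
$$\mathbb E\,{\rm KL}(\nu_{Y,(P_1^*,P_2^*)})\le\frac1M\,\mathbb E\sum_v{\rm KL}(\nu_{Y,v})\le\frac{{\rm KL}(\nu)}M .$$

For each $(y,v)$, define a protocol on the subtables below $v$. Each party privately samples the rest of its table from the conditional law. The parties run the original protocol, and party 2 deletes the first two output symbols. The new common prefix length $\ell'$ satisfies $\ell\le\ell'+2$. The private coins can be fixed without decreasing $\mathbb E2^{\ell'}$.

This produces a mixture with at least $1/4$ of the original value and at most $1/M$ of the original cost. Applying it to each component of a mixture proves the claim.

*Step 2: $U(1/32)\le2V_r$.* Consider a scenario in which $\nu$ has density $f$ with respect to the uniform law, and let $\mathbb E_0$ denote the uniform expectation. By Pinsker's inequality,
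$$\xi:=\mathbb E_0(f-1)^+\le\sqrt{{\rm KL}(\nu)/2}.$$
If $\xi>0$, let $\nu'$ have density $(f-1)^+/\xi$. Otherwise let $\nu'$ be uniform. Since $f\le1+(f-1)^+$, the value of the scenario is at most $V_r+\xi\,{\rm val}(\nu')$. Here ${\rm val}(\nu')$ is the value of the same protocol under $\nu'$.

Using $x\ln x\ge-1/e$ twice,
$$\xi\,{\rm KL}(\nu')\le\mathbb E_0[f\ln f;\,f>1]+\xi\ln(1/\xi)\le{\rm KL}(\nu)+2/e .$$

Now take a mixture of mean cost at most $1/32$. The mean of $\xi$ is at most $1/8$, and the mean of $\xi\,{\rm KL}(\nu')$ is at most 1. Give each scenario with law $\nu'$ its original weight multiplied by $8\xi$, and put the remaining weight on the scenario of depth zero. This mixture has mean cost at most 8. Hence the mean of $\xi\,{\rm val}(\nu')$ is at most $U(8)/8$.

By Step 1 and $M\ge256$,
$$U(1/32)\le V_r+\tfrac18U(8)\le V_r+\tfrac12U(1/32).$$
Since $U$ is finite, the claim follows.

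*Step 3.* Take a protocol with $r+1$ messages on uniform tables, and let $i$ be the first sender. Conditioning on the first message gives a mixture of scenarios. Its mean cost is the entropy of that message, which is at most $S$. By Steps 1 and 2 and $M\ge32S$, the value of the protocol is at most
$$U(S)\le4U(S/M)\le4U(1/32)\le8V_r .$$
∎

### C. Proof of Lemma 3

Put $r=\lceil k/D\rceil$ and $t=3r+j$, so that $\theta_{k,j}=\frac12e^{-3t/T}$. Fix the seed and all table entries on words of length at least $t$. The remaining entries are independent and uniform.

Let $i\in\{1,2\}$, and consider a player at distance $h\ge1$ from player $i'$. By induction on $n$, its state after round $n$ is determined by $\pi_i$ and the strings sent by player $i'$ up to round $n-h+1$. In particular, the strings of player $i$ up to round $n$ are determined by $\pi_i$ and the strings of player $i'$ up to round $n-D$.

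Two parties holding $\pi_1$ and $\pi_2$ can therefore simulate the algorithm with $r$ alternating messages, the last of which is sent by party 1. In the $n$th message, the sender reports all its network strings up to round $nD$ that it has not yet reported. It can compute them because it knows the other party's strings up to round $(n-1)D$. Each message has at most $S=2DB$ bits. At the end, party 2 knows the strings of player 1 up to round $rD\ge k$, so it can compute $\hat u$.

Party 2 now outputs a word $v$ of length $t$ that minimizes the distance from $\hat u$ to the set $\{u_Q^2:Q\text{ begins with }v\}$. By (2), paths with different prefixes of length $t$ have vectors $u^2$ at distance at least $2\theta_{k,j}$. So the event $\|\hat u-u^2_{P^*}\|<\theta_{k,j}$ implies $\ell=t$.

By Lemma 2 and Markov's inequality, this event has probability at most $2\cdot8^r2^{-t}=2^{1-j}$. Averaging over the fixed quantities completes the proof. ∎

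### D. Proof of Lemma 4

In the variable $z$, the map $G_j$ is 1-strongly monotone and $L_j$-Lipschitz, and $L_j\ge2$. Let $\bar z$ solve its variational inequality on $Z$.

By (1), the point $z_j^*=(x^*,s_j\lambda^*)$ solves the variational inequality of $G_j-(0,s_j\lambda^*)$. Adding the two inequalities and using strong monotonicity gives
$$\|\bar z-z_j^*\|\le s_j\|\lambda^*\|\le\varepsilon_j .$$

Consider one exact step $z\mapsto w\mapsto z^+$, with $\gamma=1/(2L_j)$. The two projection inequalities give
$$\begin{aligned}\|z^+-\bar z\|^2&\le\|z-\bar z\|^2-\|z-w\|^2-\|w-z^+\|^2\\&\quad+2\gamma\langle G_j(z)-G_j(w),z^+-w\rangle-2\gamma\langle G_j(w),w-\bar z\rangle\\&\le\|z-\bar z\|^2-\tfrac34\|z-w\|^2-L_j^{-1}\|w-\bar z\|^2\\&\le\big(1-\tfrac1{2L_j}\big)\|z-\bar z\|^2 .\end{aligned}$$
Evaluation errors of size $\varepsilon_j/8$ move $z^+$ by at most $\frac32\gamma\varepsilon_j/8$. The actual step therefore satisfies
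$$\|z^+-\bar z\|\le\Big(1-\frac1{4L_j}\Big)\|z-\bar z\|+\frac{\varepsilon_j}{8L_j}. \tag{14}$$

We claim that $\|(x,s_j\lambda)-z_j^*\|\le2\varepsilon_j$ at the end of stage $j$. This holds for $j=0$, with $\varepsilon_0=R$ and $s_0=R/\Lambda$. Halving $s_j$ does not increase this distance. So stage $j$ starts within $4\varepsilon_j$ of $z_j^*$, and within $5\varepsilon_j$ of $\bar z$. By (14), it ends within $5e^{-5/2}\varepsilon_j+\varepsilon_j/2\le\varepsilon_j$ of $\bar z$, which proves the claim.

In the last stage $2\varepsilon_j\le\varepsilon$, so $\|x-x^*\|\le\varepsilon$. The total number of rounds is
$$\sum_j2D\lceil10L_j\rceil=O\Big(D\kappa\ln\frac R\varepsilon+\frac{Da\Lambda}{\mu\varepsilon}\Big).$$

It remains to bound the message length. By (14), $\|z-\bar z\|\le5.5\varepsilon_j$ throughout stage $j$. Also $\|w-\bar z\|\le\frac32\|z-\bar z\|+\varepsilon_j/32$. Hence all strategy vectors that occur have norm at most $6R$, and all entries of $A_ix_i-b_i$ have absolute value at most $7aR$.

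The required accuracy of $\hat G_j$ is obtained by rounding $x$ within $\varepsilon_j/(16\kappa)$, and each $A_ix_i-b_i$ within $\mu s_j\varepsilon_j/(16N)$. This takes $O(\ln(Nm\Gamma R/\varepsilon))$ bits per entry, and a message contains $O(Nm)$ entries. ∎
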